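# WHEN CAN GRADIENT MEASUREMENTS FIND A GLOBAL MINIMUM IN $\mathbb{R}^d$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that seek a global minimum of a smooth function $U$ on $\mathbb{R}^d$ from measurements of $\nabla U$ are considered. It is shown that no such algorithm, whatever its memory or randomization, converges in probability for every $U$ at bounded distance from $|x|^2$, although a single annealing diffusion does. For $d\ge2$ and Gaussian measurement noise, failure already occurs among Morse functions with at most three critical points. For Gaussian noise, the classes of coercive functions that admit a convergent algorithm are characterized.

Two recursive annealing algorithms are then analyzed under moment conditions on the noise. The first, the Gelfand–Mitter algorithm with rare restarts, converges for every smooth coercive $U$ whose critical depth is below the cooling constant. The second converges for smooth $U$ bounded below, given only a known envelope, of arbitrary growth, for the noise moments and for a superlinear integral of $|\nabla U|$. Superlinearity cannot be dropped, for any algorithm.

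**Key words.** global optimization, stochastic gradient algorithms, simulated annealing, prior information, tightness

**AMS subject classifications.** 90C26, 62L20, 60J60

## 1. Introduction

This paper concerns algorithms that look for a global minimum of a smooth function $U$ on $\mathbb{R}^d$ and learn about $U$ only by measuring its gradient. The basic example is the recursion of Gelfand and Mitter [1],

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k,\qquad a_k=\frac Ak,\quad b_k^2=\frac{B}{k\log\log k}\quad(k\text{ large}),\tag{1.1}$$

in which $\xi_k$ is the measurement error and the $W_k$ are independent standard Gaussian vectors.

Kushner [2] had studied such a recursion inside a fixed ball. The purpose of [1] was to do without a ball known to contain a minimizer. Convergence was obtained, but from prior information of other kinds. The gradient must tend to infinity and be nearly radial, $\Delta U-|\nabla U|^2$ must be bounded above, and $B/A$ must exceed a constant determined by $U$. The iterates must also be tight, which is deduced from growth bounds on $\nabla U$. Later analyses of (1.1) and its relatives, such as [3] and [4], retain conditions of this kind.

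For the associated diffusion

$$dY(t)=-\nabla U(Y(t))\,dt+\sqrt{2T(t)}\,dW(t),\tag{1.2}$$

the conditions on derivatives used in [5] have proved unnecessary. Fournier and Tardif [6], building on [7], need only that $U\to\infty$, that $e^{-\alpha U}$ be integrable for some $\alpha$, and that the cooling constant exceed the critical depth of $U$. One would like a recursive algorithm of the same scope. By cooling more slowly, one would then hope to need no information about $U$ at all.

We obtain the first and show that the second is impossible.

- No algorithm converges for all smooth $U$ with $U-|x|^2$ bounded, even from exact gradients (Theorem 1). One schedule in (1.2) works for all of them (Proposition 1). Hence no scheme based on gradient evaluations can reproduce the long-time behavior of that diffusion on this class.
- With Gaussian noise, a class of smooth coercive functions admits a convergent algorithm if and only if it is a countable union of closed subclasses, on each of which a ball containing a minimizer is known (Theorem 3). Here "closed" refers to convergence of gradients in some probability measure. It follows that each condition at infinity in [1] is enough by itself, and in a much weaker form.
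- With rare restarts and the noise conditions of [1], the recursion (1.1) converges for every smooth coercive $U$ of critical depth less than $B/(2A)$. Growth, angle, and tightness conditions are not needed (Theorem 4). The restarts cannot be deleted (Theorem 2).
- Suppose instead that $U$ is smooth and bounded below, and that $\int_{|x|\le r}\Psi(|\nabla U|)\,dx\le g(r)$ for large $r$, where $\Psi$ is convex and nondecreasing and $g(r)/r^{d+1}\to\infty$. A convergent algorithm for this class exists if and only if $\Psi$ is superlinear. In that case a memoryless annealing recursion converges, also with noise whose moments are controlled by $g$ (Theorem 5).

These results differ from earlier negative ones. When function values are available, dense search converges, and the limitations described in [8] concern algorithms that try to avoid such a search or to certify its result. The examples in [9] concern gradient descent. The lower bounds in [10] and [11] concern the rates attainable without tuning. Theorem 1 concerns convergence itself and applies to every algorithm. The obstruction comes from the unbounded domain: when a ball containing a minimizer is known, it disappears.

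Several ideas are borrowed. Lemma 1 is an elementary instance of the phenomenon in Alberti's Lusin theorem for gradients [12]. The alternating construction in Theorem 1 follows the pattern of Gold [13], and part (d) uses rare large errors as in Bahadur and Savage [14]. Theorem 3 is modeled on the topological criteria for consistent estimation and testing of Le Cam and Schwartz [15] and Dembo and Peres [16]. Restarts and expanding domains are familiar in stochastic approximation [17], restarted Langevin dynamics is studied in [18], and smoothing by random perturbation is classical [19].

In § 2 we state the main results, and in § 3 we prove the negative ones. The general criterion is proved and applied in § 4. The two recursive algorithms are treated in § 5.

## 2. Main results

An *objective* is a $C^\infty$ function $U:\mathbb{R}^d\to\mathbb{R}$ that is bounded below. It is *coercive* if $U(x)\to\infty$ as $|x|\to\infty$. We write $\mathbb{B}_r=\{|x|\le r\}$, $q(x)=|x|^2$, and $\partial_rU(x)=\langle\nabla U(x),x\rangle/|x|$. Let $\mathcal{Q}$ be the class of objectives that equal $q$ outside a compact set.

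An *algorithm* is a sequence of measurable rules. From a random seed and the measurements $G_1,\dots,G_{k-1}$, the $k$th rule produces a query point $Q_k$ and an estimate $X_k$. The algorithm then receives

$$G_k=\nabla U(Q_k)+\xi_k .$$

Measurements are *exact* if $\xi_k=0$. They are *Gaussian* if the $\xi_k$ are independent standard Gaussian vectors, independent of the seed. The algorithm *converges for* $U$ if $U(X_k)\to\inf U$ in probability. In (1.1) we have $Q_k=X_k$, but we do not require this in general.

The *critical depth* of a coercive objective is

$$H(U)=\sup_{x,y}\Big\{\inf_{\Gamma}\max_\Gamma U-U(x)-U(y)\Big\}+\min U,$$

where $\Gamma$ ranges over paths from $x$ to $y$. Joining paths at a global minimizer shows that the supremum is unchanged if $y$ is fixed at that minimizer. If $|U-q|\le\eta$, radial paths give $H(U)\le2\eta$.

**THEOREM 1.** *Let $0<\eta\le1$. In* (a) *and* (c) *the measurements may be exact or Gaussian.*

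(a) *If an algorithm converges for every $V\in\mathcal{Q}$, then there is an objective $U$ with*

$$U=q\ \text{ on }\mathbb{B}_1,\qquad |U-q|\le\eta,\qquad \int_{\mathbb{B}_r}|\nabla U|\,dx=O(r^{d+1}),\tag{2.1}$$

*for which $|X_{k_j}|\to\infty$ in probability along some sequence of times $k_j$.*

(b) *Let $d\ge2$ and let the measurements be Gaussian. In* (a) *it is enough to assume convergence for the Morse functions in $\mathcal{Q}$ with three critical points, and $U$ can be chosen to have no critical point except the origin.*

(c) *Suppose that an algorithm has the following property for some $p\ge1$. Whenever $R\ge2$, $V\in\mathcal Q$ equals $q$ outside $\mathbb{B}_R$, and $\|V-q\|_{C^2}\le R$,*

$$P\{V(X_k)\le\min V+1\}\ge\tfrac12\qquad\text{for all }k\ge R^p.$$

*Then it fails to converge for some objective that satisfies* (2.1) *and all of whose derivatives grow at most polynomially.*

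(d) *Suppose that an algorithm converges for every $V\in\mathcal{Q}$ under every uniformly bounded noise with conditional mean zero. Then it fails to converge for $q$ itself under some noise with conditional mean zero for which $|\xi_k|$ is bounded by a continuous function of $Q_k$.*

By (b), an algorithm that solves every double well must fail on a function with no spurious local minimum. By (c), polynomial running time is incompatible with convergence on the usual class of polynomially growing objectives. The diffusion has no such difficulty.

**PROPOSITION 1.** *Divide the time axis into consecutive intervals of lengths $e^{n^2}$, $n\ge1$, and let $T(t)=1/n$ on the $n$th. If $U$ is an objective with $U-q$ bounded, then every solution of* (1.2) *satisfies $U(Y(t))\to\min U$ in probability.*

Theorem 1 concerns algorithms that attempt wells of every depth. The next result also applies to algorithms with a fixed cooling constant.

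**THEOREM 2.** *Let the measurements be exact or Gaussian. Suppose that for some smooth $V$, not necessarily bounded below, an algorithm has $|Q_k|\to\infty$ with probability $p>0$. Then for every $\eta>0$ there is an objective $U$ with $|U-q|\le\eta$ for which $|Q_k|\to\infty$ with probability at least $p/2$.*

For (1.1), any nonconstant linear $V$ satisfies the hypothesis. Hence, for every $A$ and $B$, (1.1) diverges with positive probability on some function for which the corresponding diffusion converges.

We now characterize the prior information that suffices. For a probability measure $\mu$ on $\mathbb{R}^d$ define the pseudometric

$$\rho_\mu(U,V)=\int\min\{1,|\nabla U-\nabla V|\}\,d\mu .$$

**THEOREM 3.** *Let $\mathcal{U}$ be any class of coercive objectives, and let the measurements be Gaussian. The following are equivalent.*

(i) *Some algorithm converges for every $U\in\mathcal{U}$.*

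(ii) *There are a probability measure $\mu$, relatively $\rho_\mu$-closed subsets $\mathcal{C}_1,\mathcal{C}_2,\dots$ covering $\mathcal{U}$, and radii $r_j$, such that every $U\in\mathcal{C}_j$ has a global minimizer in $\mathbb{B}_{r_j}$.*

(iii) *Some algorithm whose queries do not depend on the measurements satisfies $U(X_k)\to\min U$ with probability one for every $U\in\mathcal{U}$.*

*Remark.* In (i) we may also require $Q_k=X_k$. At time $k$, execute the next query of the algorithm in (iii) with probability $1/k$. Otherwise query its current estimate and discard the result.

Below, $C$ denotes a constant whose value may change from line to line.

## 3. Proofs of Theorems 1 and 2 and Proposition 1

We show the algorithm a deep, distant well and wait until it moves there. We then fill the well in, changing the gradient only on a set that the algorithm is unlikely to have queried. Two lemmas supply the filling and the well.

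**LEMMA 1.** *For $0<\eta\le1$ and an integer $N\ge1$, there are disjoint closed sets $J_1,\dots,J_N\subset\mathbb{R}\setminus\{0\}$ and smooth functions $s_1,\dots,s_N$ on $\mathbb R$ such that*

$$s_i(0)=0,\qquad |s_i|\le\eta,\qquad s_i'=1\ \text{ outside }J_i .$$

*Moreover, $|s_i^{(m)}|\le C_m(N/\eta)^m$ for $m\ge1$, and $\int_{-D}^0|s_i'|\le2D+2$ for $D>0$.*

*Proof.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put

$$s_i(t)=t-\eta\,\vartheta(Nt/\eta-i+1),\qquad0\le t\le\eta,$$

and extend $s_i$ with period $\eta$. Let $J_i=\eta\mathbb{Z}+(\eta/N)[i-\frac34,i-\frac14]$. The variation of $s_i$ over a period is at most $2\eta$, and the other assertions are immediate. □

**LEMMA 2.** *For $|y|\ge3$ there is a smooth nondecreasing function $w_y$ of $|x-y|$, vanishing for $|x-y|\ge1$, with $w_y(y)=-2|y|^2$ and $\|w_y\|_{C^m}\le C_m|y|^2$. The function $q+w_y$ has exactly two critical points in $\{|x-y|\le1\}$, both nondegenerate.*

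*Proof.* Let $\psi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $\psi=0$ elsewhere. Put

$$w_y(x)=-M\int_{|x-y|}^\infty(|y|-t)\psi(t)\,dt,$$

with $M$ chosen so that $w_y(y)=-2|y|^2$. Then $M\le C|y|$, which gives the derivative bounds, and $M\max\psi>2$.

Since $\nabla w_y(x)$ is a nonnegative multiple of $x-y$, a critical point in the ball has the form $x=y-ty/|y|$ with $0<t<1$. The derivative of $q+w_y$ with respect to $t$ is $(|y|-t)(M\psi(t)-2)$. It has exactly two zeros, both simple. The Hessian eigenvalues transverse to the axis equal $2+|\nabla w_y|/t>0$. □

*Proof of Theorem 1.* (a) Put $\delta_j=2^{-j}$, $U_0=q$, $R_0=1$, and $k_0=0$. Suppose that $U_{j-1}\ge0$ has been constructed and equals $q$ outside $\mathbb{B}_{R_{j-1}}$. Choose $y_j$ with $|y_j|\ge2R_{j-1}+1$, and set

$$w_j=w_{y_j},\qquad V_j=U_{j-1}+w_j\in\mathcal{Q}.$$

Run the algorithm on $V_j$. We have $\min V_j\le-9$, while $V_j(x)\ge0$ for $|x-y_j|\ge1$. Hence there is $k_j>k_{j-1}$ such that

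$$P_{V_j}\{|X_{k_j}-y_j|<1\}\ge1-\delta_j.\tag{3.1}$$

Apply Lemma 1 with $N=2^jk_j$. The numbers $w_j(Q_k)$, $k\le k_j$, meet at most $k_j$ of the sets $J_i$. Thus for some $i$,

$$P_{V_j}\{w_j(Q_k)\in J_i\text{ for some }k\le k_j\}\le\delta_j.\tag{3.2}$$

Choose $R_j\ge|y_j|+1$ so large that

$$P_{V_j}\{|Q_k|>R_j\text{ for some }k\le k_j\}\le\delta_j,\tag{3.3}$$

and put $U_j=U_{j-1}+s_i(w_j)$. Since $q\ge4$ on the support of $w_j$, we have $U_j\ge0$, and the induction continues.

The added terms have disjoint supports that tend to infinity. Hence $U=\lim U_j$ is smooth, equals $q$ on $\mathbb B_1$, and satisfies $|U-q|\le\eta$. Polar coordinates about $y_j$ and Lemma 1 give $\int|\nabla s_i(w_j)|\,dx\le C|y_j|^2$. Since $|y_j|\ge2|y_{j-1}|$, the last part of (2.1) follows.

If $x\in\mathbb{B}_{R_j}$ and $w_j(x)\notin J_i$, then

$$\nabla U(x)=\nabla U_{j-1}(x)+s_i'(w_j(x))\nabla w_j(x)=\nabla V_j(x).$$

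Run the algorithm on $U$ and on $V_j$ with the same seed and the same noise. Outside the events in (3.2) and (3.3), the two runs agree through time $k_j$. Therefore

$$P_U\{|X_{k_j}-y_j|<1\}\ge1-3\delta_j,$$

which proves (a).

(b) Let $P_0$ be the law of the seed and the measurements when the gradient is identically zero. For any objective $V$, the law of the seed and $G_1,\dots,G_n$ has density

$$\exp\sum_{k\le n}\Big(\langle\nabla V(Q_k),G_k\rangle-\tfrac12|\nabla V(Q_k)|^2\Big)\tag{3.4}$$

with respect to $P_0$. Since $d\ge2$, there are uncountably many disjoint open rays from the origin. Some such ray is $P_0$-almost surely never queried. By (3.4), the same is true under every $V$. Choose all the $y_j$ on this ray.

Assume inductively that the origin is the only critical point of $U_{j-1}$. By Lemma 2, $V_j$ is a Morse function with three critical points, so (3.1) is available. Choose $r>0$ so small that the tube

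$$\{x:|x-y_j|\le1,\ \operatorname{dist}(x,\mathbb{R}y_j)<r\}$$

is queried by time $k_j$ with $P_{V_j}$-probability at most $\delta_j$. Let $0\le\chi\le1$ be smooth, with compact support disjoint from the line $\mathbb{R}y_j$, and equal to $1$ near the part of $\{|x-y_j|\le1\}$ outside the tube.

On the support of $\chi$, the vectors $x$ and $x-y_j$ are linearly independent. Hence there is $c_j\in(0,1]$ such that $|2x+\lambda(x-y_j)|\ge c_j$ there, for all real $\lambda$. Use Lemma 1 with an amplitude $\eta_j\le\eta$ satisfying $\eta_j\|\nabla\chi\|_\infty<c_j$, choose $i$ as in (3.2), and put

$$U_j=U_{j-1}+\chi\,s_i(w_j).$$

For $|x-y_j|\le1$,

$$\nabla U_j=2x+\chi\,s_i'(w_j)\nabla w_j+s_i(w_j)\nabla\chi .$$

The middle term is a multiple of $x-y_j$, and the last has norm less than $c_j$. So $\nabla U_j\ne0$ on the support of $\chi$. Elsewhere in the ball, $\nabla U_j=2x\ne0$. The rest of the argument is unchanged, with one more exceptional event of probability at most $\delta_j$.

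(c) In the construction of (a), require also that $|y_j|\ge\|U_{j-1}-q\|_{C^2}$. The hypothesis then applies to $V_j$ with $R=C|y_j|^2$. Taking $k_j=\lceil R^p\rceil$ gives (3.1) with $\frac12$ on the right.

Since $2^j\le|y_j|$, we have $N\le C|y_j|^{2p+1}$. By the two lemmas and the chain rule, each derivative of $s_i(w_j)$ is bounded by a polynomial in $|y_j|$ that does not depend on $j$. Finally, $P_U\{|X_{k_j}-y_j|<1\}\ge\frac12-2\delta_j$, which excludes convergence.

(d) Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1]$. We choose $y_j$ and $p_j\in(0,1)$ inductively and put

$$\xi_k^{(j)}=\sum_{i\le j}\nabla w_{y_i}(Q_k)\big(1-p_i^{-1}\mathbf 1_{\{\omega_k\le p_i\}}\big).$$

This noise has conditional mean zero and is uniformly bounded when $j$ is finite.

Choose $y_j$ as in (a), and run the algorithm on $q+w_{y_j}$ with noise $\xi^{(j-1)}$. Choose $k_j$ and $R_j$ to satisfy (3.1) and (3.3) for this run, and let $p_j=\delta_j/k_j$. The run on $q$ with noise $\xi^{(\infty)}$ agrees with it through time $k_j$, unless a query leaves $\mathbb{B}_{R_j}$ or $\omega_k\le p_j$ for some $k\le k_j$. We conclude as in (a). The noise $\xi^{(\infty)}$ is bounded by the continuous function $\sum_i|\nabla w_{y_i}|/p_i$. □

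*Remark.* Part (a) remains true if every derivative of positive order is measured exactly, since $U-V_j$ is locally constant at the points where the gradients were compared. It also applies to algorithms whose laws converge weakly to the density proportional to $e^{-V}$ for each $V\in\mathcal{Q}$. Indeed, $e^{-V_j}$ puts almost all its mass in the well when $|y_j|$ is large, so (3.1) still holds.

*Proof of Theorem 2.* Assume $\eta\le1$. Take a locally finite smooth partition of unity $\{\chi_l\}_{l\ge1}$ with compact supports, and put $w_l=\chi_l(V-q)$. Let $\Omega_0$ be the event that $|Q_k|\to\infty$ in the run on $V$.

On $\Omega_0$, only finitely many of the numbers $w_l(Q_k)$ are nonzero for each $l$. Choose $m_l$ so that at most $m_l$ are nonzero, except on a part of $\Omega_0$ of probability at most $p2^{-l-2}$. Apply Lemma 1 with amplitude $2^{-l}\eta$ and $N\ge m_l2^{l+2}/p$. As in (3.2), one of the resulting pairs, which we call $(s_l,J_l)$, satisfies

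$$P_V\big(\Omega_0\cap\{w_l(Q_k)\in J_l\text{ for some }k\}\big)\le p2^{-l-1}.$$

Put $U=q+\sum_ls_l(w_l)$. Then $U$ is smooth and $|U-q|\le\eta$. On a part of $\Omega_0$ of probability at least $p/2$, we have $\nabla U(Q_k)=\nabla V(Q_k)$ for all $k$. There the two runs agree forever. □

*Proof of Proposition 1.* The diffusion does not explode [6, § 6]. Let $u=U-\min U$, and let $\pi_n$ have density proportional to $e^{-nu}$. On the $n$th interval the diffusion is reversible with respect to $\pi_n$.

By the Holley–Stroock perturbation lemma, its logarithmic Sobolev constant is at most $Ce^{Cn}$. Hypercontractivity and the resulting spectral gap [20, Chap. 5] show that the transition operator $P_n$ over the whole interval satisfies

$$\|P_nf\|_{L^4(\pi_n)}\le1+e^{-n}\|f\|_{L^2(\pi_n)}$$

for probability densities $f$ and all $n\ge n_0$.

Let $f_n$ be the density of $Y$ with respect to $\pi_n$ at the start of the $n$th interval. We have $d\pi_n/d\pi_{n+1}\le e^u$ and $\sup_{n\ge3}\int e^{2u}d\pi_n<\infty$. The Cauchy–Schwarz inequality therefore gives

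$$\|f_{n+1}\|_{L^2(\pi_{n+1})}\le C\big(1+e^{-n}\|f_n\|_{L^2(\pi_n)}\big).$$

If $f_{n_0}$ is bounded, these norms stay bounded. They do not increase within an interval, so throughout the $n$th interval

$$P\{u(Y(t))>\varepsilon\}\le C\,\pi_n\{u>\varepsilon\}^{1/2}\to0 .$$

In general, approximate $f_{n_0}$ in $L^1(\pi_{n_0})$ by bounded densities. □

## 4. General criterion for convergence

Necessity in Theorem 3 comes from tightness of the estimates. For sufficiency, we show that the index $j$ can be identified after finitely many mistakes, and then search in $\mathbb{B}_{r_j}$.

*Proof of Theorem 3.* Clearly (iii) implies (i).

(i) *implies* (ii). With $P_0$ as in (3.4), let $\mu=\sum_{k\ge1}2^{-k}P_0\{Q_k\in\cdot\}$. If $\rho_\mu(U_m,U)\to0$, the densities (3.4) for $U_m$ converge to that for $U$ in $P_0$-probability. By Scheffé's lemma they converge in $L^1(P_0)$. Consequently

$$\mathcal{C}_j=\big\{U\in\mathcal{U}:P_U\{|X_k|\le j\}\ge\tfrac12\text{ for all }k\big\}$$

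is closed in $\mathcal U$. Convergence and coercivity make $\{X_k\}$ tight, so these sets cover $\mathcal{U}$.

If $U\in\mathcal{C}_j$ and $\varepsilon>0$, the events $\{|X_k|\le j\}$ and $\{U(X_k)\le\min U+\varepsilon\}$ intersect for large $k$. Hence $U$ has a global minimizer in $\mathbb{B}_j$.

(ii) *implies* (iii). At odd times, query independent points with law $\mu$. The resulting pairs $(Q,G)$ are independent and identically distributed. Let $\phi_U$ be their characteristic function, and $\hat\phi_n$ its empirical version based on $n$ pairs. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\mathbb{R}^{2d}$. Since $E\|\hat\phi_n-\phi_U\|^4\le Cn^{-2}$, the Borel–Cantelli lemma gives

$$\|\hat\phi_n-\phi_U\|\le n^{-1/5}\qquad\text{for all large }n,\quad\text{w.p.1}.\tag{4.1}$$

**CLAIM 1.** *If $U\in\mathcal{U}\setminus\mathcal{C}_j$, then $\inf_{V\in\mathcal{C}_j}\|\phi_U-\phi_V\|>0$.*

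Suppose not. Then $\phi_{V_m}\to\phi_U$ almost everywhere for some sequence $V_m\in\mathcal{C}_j$. Divide by the characteristic function of the noise, which does not vanish. It follows that $(Q,\nabla V_m(Q))$ converges in law to $(Q,\nabla U(Q))$. The bounded continuous test function $(x,v)\mapsto\min\{1,|v-\nabla U(x)|\}$ now gives $\rho_\mu(V_m,U)\to0$. This contradicts closedness and proves the claim.

Let $j_n$ be the least $j\le n$ with $\inf_{V\in\mathcal{C}_j}\|\hat\phi_n-\phi_V\|\le n^{-1/5}$, or $1$ if there is none. By (4.1) and Claim 1, with probability one $j_n$ eventually equals the least $j$ such that $U\in\mathcal{C}_j$.

At even times, carry out rounds $m=1,2,\dots$. Let $\Lambda_m=m^{-1}\mathbb{Z}^d\cap\mathbb{B}_m$. In round $m$, for each $x\in\Lambda_m$, obtain measurements $G_{x,l}$ at the points $lx/m^4$, $1\le l\le m^4$, and put

$$\hat U_m(x)=m^{-4}\sum_l\langle G_{x,l},x\rangle .$$

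This is a Riemann sum for $U(x)-U(0)$ plus a centered Gaussian variable of variance at most $m^{-2}$. Since $|\Lambda_m|=O(m^{2d})$, the largest noise term tends to zero with probability one. The quadrature error tends to zero uniformly on bounded sets.

Let $X_k$ minimize $\hat U_m$ over $\Lambda_m\cap\mathbb{B}_{r_{j_n}+1}$, using the latest $j_n$ and the last completed round. The ball is eventually fixed and has a global minimizer in its interior. Hence $U(X_k)\to\min U$ with probability one. □

The next result tests the hypotheses of [1] against the criterion. Conditions (C1)–(C4) weaken, respectively, the condition $|\nabla U|\to\infty$, the angle condition, the linear growth condition, and the condition on the Laplacian.

**COROLLARY 1.** *Let $g$ and $h$ be positive continuous functions on $[0,\infty)$, and let the measurements be Gaussian. If $\int_0^\infty h<\infty$, a single algorithm converges for every coercive objective for which one of the following holds throughout the complement of some ball:*

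(C1) $\quad|\nabla U(x)|\ge1/g(|x|)$,

(C2) $\quad\partial_rU(x)\ge-h(|x|)$,

(C3) $\quad\partial_rU(x)\le g(|x|)$,

(C4) $\quad\Delta U(x)\le g(|x|)\,(1+|\nabla U(x)|^2)$.

*If $\int_0^\infty h=\infty$, no algorithm converges for all coercive objectives satisfying* (C2).

*Proof.* Let $\mu$ be Gaussian. For each of the four conditions and all integers $j,l\ge1$, let $\mathcal{S}$ consist of the coercive objectives such that

- the condition holds for $|x|\ge j$, and $\|\nabla U\|_{C^1(\mathbb{B}_j)}\le l$;
- there is a global minimizer in $\mathbb{B}_j$;
- $\min_{|x|=j}U\ge U(0)+\int_0^\infty h$.

These countably many sets cover the class. By Theorem 3 it suffices to show that every coercive objective $U$ in the closure of $\mathcal{S}$ has a global minimizer in $\mathbb{B}_j$.

Let $U_m\in\mathcal{S}$ converge to $U$, and normalize all functions to vanish at $0$. Passing to a subsequence, we have $\nabla U_m\to\nabla U$ almost everywhere. By the Arzelà–Ascoli theorem we may also assume that $U_m\to U$ uniformly on $\mathbb{B}_j$.

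In cases (C1) and (C2), the inequality passes to the limit. In the first case, all critical points of $U$ lie in $\mathbb{B}_j$. In the second, integration along rays gives $U\ge U(0)$ outside $\mathbb{B}_j$.

In case (C3), Fatou's lemma gives, for almost every unit vector $e$ and all $r>j$,

$$U(re)\ge\limsup_mU_m(re)\ge\lim_m\min_{\mathbb{B}_j}U_m=\min_{\mathbb{B}_j}U.$$

By continuity, $U\ge\min_{\mathbb{B}_j}U$ everywhere.

In case (C4), fix $r>j$. There is $\lambda>0$, independent of $m$, such that $\Delta U_m\le\lambda(1+|\nabla U_m|^2)$ on $\mathbb{B}_{r+1}$. Put

$$v_m=\exp\big(-\lambda(U_m-\min U_m)\big).$$

Then $0<v_m\le1$, and $\Delta v_m\ge-\lambda^2$ on $\mathbb{B}_{r+1}$. Multiply this inequality by $v_m$ times a squared cutoff function and integrate by parts. This shows that $\{v_m\}$ is bounded in $W^{1,2}(\mathbb{B}_r)$. A subsequence converges to some $v$, weakly in this space and almost everywhere.

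Since $\nabla v_m=-\lambda v_m\nabla U_m\to-\lambda v\nabla U$ almost everywhere, we obtain $\nabla v=-\lambda v\nabla U$. Thus $ve^{\lambda U}$ is constant. Uniform convergence on $\mathbb{B}_j$ identifies $v$ as $\exp(-\lambda(U-\min_{\mathbb{B}_j}U))$. Since $v\le1$ and $r$ is arbitrary, $U\ge\min_{\mathbb{B}_j}U$ everywhere.

Finally, suppose that $\int_0^\infty h=\infty$. We repeat the induction of Theorem 1(a) with radial functions $U_j\ge q$ that satisfy (C2). Divergence of the integral allows us to choose a radial objective $V_j$ that satisfies (C2), equals $U_{j-1}$ on $\mathbb{B}_{R_{j-1}+1}$, takes a negative value, and equals $q$ plus a constant far out. Convergence for $V_j$ gives a time $k_j$ at which $|X_{k_j}|>R_{j-1}$ with probability at least $1-\delta_j$.

Among $2^jk_j$ disjoint shells in $\{R_{j-1}<|x|<R_{j-1}+1\}$, one is queried by time $k_j$ with probability at most $\delta_j$. Add to $V_j$ a smooth nondecreasing radial function that rises from zero to a constant within that shell. If the constant is large, the sum $U_j$ is at least $q$. Choose $R_j\ge R_{j-1}+1$ as in (3.3). The limit $U$ is coercive and satisfies (C2), but $P_U\{|X_{k_j}|>R_{j-1}\}\ge1-3\delta_j$. □

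## 5. Convergence of two recursive algorithms

The algorithm of § 4 stores all its measurements. For two kinds of prior information, a memoryless annealing recursion is enough.

In this section $Q_k=X_k$, and $\mathcal{F}_k$ denotes the history up to and including $X_k$. Each $W_k$ is independent of $\mathcal F_k$. We use the following conditions on the noise. The constants $L$, $0\le\gamma<1$, and $\beta>0$ are not known to the algorithm.

(A1) For every compact $K$ there is $L$ such that, on $\{X_k\in K\}$,
$$E\{|\xi_k|^2\mid\mathcal{F}_k\}\le Lk^\gamma,\qquad|E\{\xi_k\mid\mathcal{F}_k\}|\le Lk^{-\beta}.$$

(A2) For a given nondecreasing function $g\ge1$,
$$E\{|\xi_k|^2\mid\mathcal{F}_k\}\le Lg(|X_k|)k^\gamma,\qquad|E\{\xi_k\mid\mathcal{F}_k\}|\le Lg(|X_k|)k^{-\beta}.$$

Condition (A1) is the noise condition in the main theorem of [1].

Put $t_k=\sum_{l<k}a_l$. By adding independent Brownian bridges, we may assume that $\sqrt{a_l}\,W_l=W(t_{l+1})-W(t_l)$ for a Wiener process $W$. We need the following standard comparison; compare [1, Lemma 5].

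**LEMMA 3.** *Let $D$ be $\mathbb{R}^d$ or a cube, with nearest-point projection $\Pi$. Let $F:D\to\mathbb{R}^d$ be bounded by $L$ and $L$-Lipschitz. Let $a_l\le1$ be nonincreasing and $0<T_l\le1$. Suppose that $Z_m\in D$ and*

$$Z_{l+1}=\Pi\big(Z_l-a_l(F(Z_l)+\zeta_l)+\sqrt{2T_la_l}\,W_l\big),\qquad m\le l<k.$$

*Let $Y$ solve $dY=-F(Y)dt+\sqrt{2T_l}\,dW$ on each $[t_l,t_{l+1})$, with normal reflection in $D$. Then, with $\tau=t_k-t_m$ and $C=C(d)$,*

$$E\max_{m\le l\le k}|Z_l-Y(t_l)|\le Ce^{CL\tau}\Big(E|Z_m-Y(t_m)|+E\max_{m\le l<k}\Big|\sum_{i=m}^la_i\zeta_i\Big|+La_m+(\tau a_m)^{1/4}\Big).$$

*Proof.* The Skorokhod map of an interval is Lipschitz in the uniform norm on right-continuous paths with left limits [21]. Hence so is that of $D$. Both $Y$ and the step interpolation $Z(t)$ are images under this map of their unreflected input paths.

At time $t$, the two inputs differ by at most

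$$|Z_m-Y(t_m)|+L\int_{t_m}^t|Z(s)-Y(s)|\,ds+\max_l\Big|\sum_{i=m}^la_i\zeta_i\Big|+La_m+\sqrt2\max_l\sup_{t_l\le s\le t_{l+1}}|W(s)-W(t_l)|.$$

The fourth moment of the last term is at most $C\sum_la_l^2\le C\tau a_m$. Gronwall's inequality completes the proof. □

### Example 1. The depth is known

Choose restart times in advance, independently of one another, making each large $k$ a restart time with probability

$$p_k=\frac{\log\log k}{k\log k}.$$

These times are included in $\mathcal{F}_1$. At a restart time, $X_k$ is drawn afresh from the uniform law on $\mathbb{B}_1$. At all other times it is given by (1.1).

**THEOREM 4.** *Let $U$ be a coercive objective and assume* (A1). *If $B/A>2H(U)$, then the algorithm of Example 1 converges for $U$. If the probability measures proportional to $e^{-U/T}dx$ exist for small $T$ and have a weak limit $\pi$ as $T\to0$, then $X_k$ converges in law to $\pi$.*

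We use the following theorem of Holley, Kusuoka, and Stroock [7]. For a smooth function $V$ on a flat torus, the spectral gap of $T\Delta-\langle\nabla V,\nabla\rangle$ is at least $\exp(-(H(V)+o(1))/T)$ as $T\to0$.

*Proof.* The time since the last restart will be long enough for the diffusion to mix. It will also be short enough for the diffusion to remain in a fixed compact set and for Lemma 3 to be useful.

Assume that $\min U=0$. Put $c=B/(2A)$, $T_l=c/\log\log l$, and $\ell=\log k$. Let $m\le k$ be the last restart time. Uniformly for $\log(k/n)=o(\ell)$,

$$\sum_{n<l\le k}p_l=(1+o(1))\frac{\log\ell}{\ell}\log\frac kn .$$

Hence, with probability tending to one,

$$\frac{\ell}{(\log\ell)^2}\le\log\frac km\le\frac{\ell}{\sqrt{\log\ell}}.$$

Condition on restart times for which this holds. The estimates below are uniform in that conditioning. With $\tau=t_k-t_m$ and $\Delta_l=1/T_{l+1}-1/T_l$, we have

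$$m=k^{1-o(1)},\qquad\ell^{1-o(1)}\le\tau=o(\ell),\qquad\sum_{m\le l<k}\Delta_l\to0.\tag{5.1}$$

Let $M_0=\max_{\mathbb{B}_1}U$ and $M=M_0+3c$. Choose a smooth $f$ with $0\le f'\le1$, such that $f(t)=t$ for $t\le M+2$ and $f$ is constant for $t\ge M+3$. Take a cube whose interior contains $\{U\le M+3\}$, and let $V$ be the periodic extension of $f(U)$ from that cube.

We have $V\le f(U)$ on $\mathbb{R}^d$, with equality in the cube. Project paths ending at a global minimizer onto the torus. Since $f$ is nondecreasing and $1$-Lipschitz, this gives $H(V)\le H(U)<c$.

Let $Y$ be the diffusion of Lemma 3 with $D=\mathbb{R}^d$, $F=\nabla V$, and $Y(t_m)=X_m$. Let $p(t,\cdot)$ be its density on the torus, and let $\nu_l$ be the probability density there proportional to $e^{-V/T_l}$.

**CLAIM 2.** *With probability tending to one, $U(Y(t))\le M+1$ throughout $[t_m,t_k]$.*

Initially $p\le Ce^{(M_0-V)/T_m}$. By invariance, a bound by a multiple of $e^{-V/T_l}$ is preserved on $[t_l,t_{l+1}]$. Passing to $T_{l+1}$ increases the multiple by at most the factor $e^{\Delta_l\max V}$. By (5.1),

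$$p(t,x)\le C\ell^{(M_0-V(x))/c},\qquad\text{so}\qquad P\{V(Y(t))\ge M\}\le C\ell^{-3}.$$

Sum this bound over a time grid of spacing $1/\ell$, which has at most $\ell^2$ points. For any fixed $\delta>0$, the probability that $Y$ moves more than $\delta$ within some grid interval is at most $C\ell^2e^{-\delta^2\ell/C}$. Thus, with probability tending to one, $V(Y(t))\le M+1$ throughout. On this event $Y$ cannot reach the boundary of the cube, and the claim follows.

**CLAIM 3.** *$\|p(t_k,\cdot)-\nu_k\|_{L^1}\to0$.*

Fix $H(U)/c<\theta<1$. For large $k$, the spectral gap is at least $\ell^{-\theta}$ throughout the interval. Put $v_l=\int p(t_l,x)^2/\nu_l(x)\,dx$. Since $\nu_l/\nu_{l+1}\le e^{C\Delta_l}$,

$$v_{l+1}\le e^{C\Delta_l}\big(1+e^{-2a_l\ell^{-\theta}}(v_l-1)\big).$$

Also $v_m\le\ell^C$. Iterating and using (5.1), we obtain

$$v_k-1\le C\ell^Ce^{-2\tau\ell^{-\theta}}+C\sum_{m\le l<k}\Delta_l\to0.$$

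This proves the claim.

Now define $Z_l$ as in Lemma 3, with $Z_m=X_m$. Take $\zeta_l=\xi_l$ as long as $X_m,\dots,X_l$ lie in the compact set $K=\{U\le M+2\}$, and $\zeta_l=0$ afterward. Then $Z_l=X_l$ up to and including the first exit from $K$. By (A1) and Doob's inequality,

$$E\max_{m\le l<k}\Big|\sum_{i=m}^la_i\zeta_i\Big|\le C\big(\tau m^{-\beta}+m^{(\gamma-1)/2}\big).$$

By (5.1), the exponential factor in Lemma 3 is $k^{o(1)}$. Hence $E\max_l|Z_l-Y(t_l)|\to0$. By Claim 2, with probability tending to one there is no exit from $K$. Therefore $X_k-Y(t_k)\to0$ in probability.

As a measure on the cube, $\nu_k$ concentrates near the global minimizers of $U$. Claims 2 and 3 thus give convergence. If the Gibbs measure on $\mathbb{R}^d$ at temperature $T_k$ exists, then it and $\nu_k$ are proportional on $\{U\le1\}$, a set to which both give mass tending to one. The last assertion follows. □

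*Remark.* For each $H_0>0$, Theorem 4 gives an algorithm for all coercive objectives with $H(U)\le H_0$. Corollary 1 gives one for a class containing $\mathcal{Q}$. By Theorem 1(a), no algorithm handles both classes.

### Example 2. The size of the gradient is known

Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Let $g\ge1$ be nondecreasing, with $g(r)/r^{d+1}\to\infty$. Denote by $\mathcal{U}(\Psi,g)$ the class of objectives such that

$$\int_{\mathbb{B}_r}\Psi(|\nabla U|)\,dx\le g(r)\tag{5.2}$$

for all sufficiently large $r$. These objectives need not be coercive or attain their infimum.

Fix a smooth radially nonincreasing probability density $\varphi$ supported in $\mathbb{B}_1$. At each step draw $\theta_k$ from $\varphi$, independently of the past. Let $\Pi_n$ be the projection onto $D_n=[-n,n]^d$. For a deterministic sequence of positive integers $n_k\uparrow\infty$, put $a_k=1/k$, $Z_1=0$, and

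$$X_k=Z_k+n_k^{-2}\theta_k,\qquad Z_{k+1}=\Pi_{n_k}\Big(Z_k-a_k(\nabla U(X_k)+\xi_k)+\sqrt{2a_k/n_k}\,W_k\Big).\tag{5.3}$$

**THEOREM 5.** *The following are equivalent.*

(i) *With exact measurements, some algorithm converges for every $U\in\mathcal{U}(\Psi,g)$.*

(ii) *$\Psi(t)/t\to\infty$ as $t\to\infty$.*

(iii) *There is a sequence $n_k$, depending only on $d,\varphi,\Psi,g$, such that* (5.3) *converges for every $U\in\mathcal{U}(\Psi,g)$ and every noise satisfying* (A2).

For instance, take $\Psi(t)=t^2$, and let $g$ eventually exceed every iterated exponential. One recursion then converges for all objectives whose gradient is bounded by some iterated exponential, whatever their depth and wherever their minimizers lie.

*Proof.* Clearly (iii) implies (i). If (ii) fails, convexity gives $\Psi(t)\le C(1+t)$. Then $\mathcal{U}(\Psi,g)$ contains $\mathcal{Q}$ and every objective satisfying (2.1). By Theorem 1(a), (i) fails.

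Assume (ii). We choose $k_1<k_2<\cdots$ and let $n_k=n$ for $k_n\le k<k_{n+1}$. We call this range stage $n$, and put $n_k=1$ before $k_1$. Define

$$u=U-\inf U,\qquad u_n(z)=E\,u(z+n^{-2}\theta_1),\qquad r_n=n\sqrt d+1 .$$

Call a pair $(U,\{\xi_k\})$ *regular at $n$* if (5.2) holds at $r=r_n$ and (A2) holds with $L=n$, $\gamma=1-1/n$, and $\beta=1/n$. Every pair in (iii) is regular at all large $n$. In the first two steps we assume regularity at $n\ge2$, and all constants depend only on $n,d,\varphi,\Psi,g$.

*Step 1: mixing.* By (ii), condition (5.2) bounds $\int_{\mathbb{B}_{r_n}}|\nabla U|$. Hence the first and second derivatives of $u_{n-1}$ and $u_n$ are bounded on $D_n$ by a constant $L_n\ge1$.

For $i=n-1,n$, let $P^i_t$ be the transition kernel of

$$dY=-\nabla u_i(Y)\,dt+\sqrt{2/i}\,dW,$$

reflected in $D_i$. Its invariant law $\pi_i$ is proportional to $e^{-iu_i}\mathbf 1_{D_i}dx$.

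At time one, reflected Brownian motion in $D_i$ has a transition density bounded below. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give $P^i_1(x,S)\ge c_n|S|^2$ for all Borel $S\subset D_i$, with $c_n>0$. Either $S$ or its complement has at least half the volume of $D_i$. So $P^i_1$ contracts total variation by a factor less than one that does not depend on $U$. Hence there is $\tau_n$ such that

$$\sup_x\|P^i_t(x,\cdot)-\pi_i\|_{TV}\le1/n,\qquad t\ge\tau_n,\quad i=n-1,n.\tag{5.4}$$

*Step 2: choice of the stages.* Consider a window $[t_m,t_k]$ of length $\tau\le2\tau_n+1$ that lies in stages $n-1$ and $n$. In stage $i$, (5.3) has the form of Lemma 3 with $F=\nabla u_i$ and

$$\zeta_l=[\nabla U(X_l)-\nabla u_i(Z_l)]+\xi_l .$$

Given the history before $\theta_l$ is drawn, the bracket has mean zero. By (5.2), the conditional mean of $\Psi(|\nabla U(X_l)|)$ is at most a constant $C_n$.

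Split $\nabla U(X_l)$ according to whether its norm exceeds $m^{1/4}$, and center both parts. Apply Doob's inequality to the bounded part and to the centered noise. Estimate the remaining terms in $L^1$. This gives

$$E\max_{m\le l<k}\Big|\sum_{j=m}^la_j\zeta_j\Big|\le C_n\Big(m^{-1/4}+\sup_{t\ge m^{1/4}}\frac t{\Psi(t)}+m^{-1/(2n)}\Big).$$

The right side tends to zero as $m\to\infty$.

Let $Y$ start from $Z_m$ and follow the reflected diffusion of the current stage. Apply Lemma 3 on each of the at most two parts of the window. We obtain an integer $m_n$, independent of the regular pair, such that

$$E|Z_k-Y(t_k)|\le\frac1{nL_n}\qquad\text{whenever }m\ge m_n.\tag{5.5}$$

Now choose the stages so that $k_{n-1}\ge m_n$ and $t_{k_n}-t_{k_{n-1}}\ge2\tau_n+1$ for all $n\ge2$.

*Step 3: convergence.* Fix $U$ and the noise. For $k$ in a late stage $n$, choose $m\ge k_{n-1}$ with $2\tau_n\le t_k-t_m\le2\tau_n+1$. The diffusion $Y$ spends at least time $\tau_n$ in one of the two stages. By (5.4), the law of $Y(t_k)$ is within $1/n$ in total variation of either $\pi_n$ or $\pi_{n-1}P^n_s$ for some $s\ge0$. We show that both laws concentrate where $u_n$ is small.

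Let $I_n=\int_{D_n}e^{-nu_n}dx$. For each $\delta>0$, there is a fixed ball on which $u_n\le\delta$ for all large $n$. Hence $1/I_n\le e^{o(n)}$, and for every $\varepsilon>0$,

$$\pi_n\{u_n>\varepsilon\}\le(2n)^de^{-\varepsilon n}/I_n\to0.\tag{5.6}$$

Since $u\ge0$ and $\varphi$ is radially nonincreasing, $u_n\le4^du_{n-1}$. Put $\delta=\varepsilon/(2\cdot4^d)$. The restriction of $\pi_{n-1}$ to $\{u_{n-1}\le\delta\}$ is therefore bounded by

$$I_{n-1}^{-1}e^{\varepsilon n/2}\,e^{-nu_n}\mathbf 1_{D_n}dx .$$

This measure is invariant under $P^n_s$. Consequently, uniformly in $s$,

$$\pi_{n-1}P^n_s\{u_n>\varepsilon\}\le\pi_{n-1}\{u_{n-1}>\delta\}+(2n)^de^{-\varepsilon n/2}/I_{n-1}\to0.\tag{5.7}$$

By (5.6) and (5.7), $u_n(Y(t_k))\to0$ in probability. By (5.5), so does $u_n(Z_k)$. Finally, $E\{u(X_k)\mid Z_k\}=u_n(Z_k)$, and so

$$P\{u(X_k)>\varepsilon\}\le E\min\{1,u_n(Z_k)/\varepsilon\}\to0.\qquad\square$$

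Theorems 4 and 5 give no rates of convergence, and the schedule constructed for (5.3) is extremely slow. Some slowness is unavoidable: by Theorem 1(c), an algorithm that converges for all objectives with polynomially growing derivatives cannot run in polynomial time on $\mathcal{Q}$. By Theorem 1(d), condition (A2) cannot be weakened to (A1) in Theorem 5 when the class contains $\mathcal{Q}$.
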